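# A finite-penalty proof that linearized and affinely adjustable robust counterparts coincide on polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ardestani-Jaafari and Delage showed that two approximations of a two-stage robust linear program have the same optimal value and the same optimal decisions. One is the linearized robust counterpart and the other is the affinely adjustable robust counterpart. The setting is fixed recourse, with right-hand side uncertainty in a non-empty bounded polyhedron. Existing proofs invoke a duality theorem, although the equivalence itself contains linear programming duality on polytopes as a special case. We give a short complete proof that uses only compactness and the vanishing of the gradient at an interior minimum. The auxiliary variables of the linearized model are obtained as scaled constraint violations in a quadratic penalty problem, at a finite value of the penalty parameter. Under the same assumption on the uncertainty set, the corresponding result for the modified model follows by substitution.

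**Keywords:** Two-stage robust optimization, affine decision rules, reformulation-linearization technique, quadratic penalty

## 1 Introduction

In a two-stage robust problem, some decisions can wait until the uncertain data are known. With fixed recourse and right-hand side uncertainty, the adjustable robust optimization (ARO) model of Ben-Tal et al. (2004) reads

$$
\begin{aligned}
\text{(ARO)}\quad \underset{x\in\mathcal X,\;y(\cdot)}{\text{maximize}}\quad & \inf_{\zeta\in\mathcal U}\; c^\top x+d^\top y(\zeta) && \text{(1a)}\\
\text{subject to}\quad & Ax+By(\zeta)\le \Psi(x)\zeta,\quad \forall\,\zeta\in\mathcal U. && \text{(1b)}
\end{aligned}
$$

Here $\mathcal X\subseteq\mathbb R^{n_x}$ is the set of first-stage decisions, $\mathcal U\subseteq\mathbb R^{n_\zeta}$ is the uncertainty set, and $y(\zeta)\in\mathbb R^{n_y}$ is the recourse. The matrices $A$, $B$ and $\Psi(x)$ have $m$ rows, and $\Psi$ is affine in $x$. Allowing only rules of the form $y+Y\zeta$ gives the affinely adjustable robust counterpart (AARC):

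$$
\begin{aligned}
\text{(AARC)}\quad \underset{x\in\mathcal X,\;y,\;Y}{\text{maximize}}\quad & \min_{\zeta\in\mathcal U}\; c^\top x+d^\top (y+Y\zeta) && \text{(2a)}\\
\text{subject to}\quad & Ax+B(y+Y\zeta)\le \Psi(x)\zeta,\quad \forall\,\zeta\in\mathcal U. && \text{(2b)}
\end{aligned}
$$

Ardestani-Jaafari and Delage (2019) approximate (1) in a different way. They write the adversary's problem as a bilinear program, relax it by the technique of Sherali and Alameddine (1992), and dualize. They call the outcome the linearized robust counterpart (LRC). Their main result, Proposition 2 of their paper, states that LRC and AARC are equivalent when $\mathcal U$ is a non-empty polytope.

Their proof applies linear programming (LP) duality to the objective and to each constraint. The same computation is the usual way to reformulate AARC; see Ben-Tal et al. (2004) or El Housni and Goyal (2018, Appendix C). Zhen et al. (2022) obtain an equivalence of this kind for disjoint bilinear programs. Leclère (2026) shows that the relaxation and AARC have equal values by dualizing an LP written on the vertices of $\mathcal U$, and extends this to compact convex sets.

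In these arguments the difficulty lies in the duality theorem being quoted. Indeed, LP duality on polytopes is the case $m=1$, $B=0$ of the equivalence (Remark 1). Simplifying the complete proof therefore means finding a simpler source for the multipliers. The following example shows the one we use.

**Example 1 (A capacity constraint)** *A capacity $x$ must cover the load $3\zeta$ for all $\zeta$ in $\mathcal U=[0,1]$. Suppose that $\mathcal U$ is described by $P\zeta\le q$, with $P=(1,2,-1)^\top$ and $q=(1,3,0)^\top$. Any $s\ge0$ with $P^\top s=3$ certifies that $x=q^\top s$ is enough. To find such an $s$, let the adversary leave $\mathcal U$ at a quadratic cost, and record the scaled violations:*

$$
\zeta_k:=\arg\min_{\zeta}\ \tfrac12\|(P\zeta-q)^+\|^2-3\zeta/k,\qquad s:=k(P\zeta_k-q)^+,
$$

*where $(\cdot)^+$ is the componentwise positive part. For $k=1$ we get $\zeta_1=2$ and $s=(1,1,0)^\top$, which certifies the conservative capacity $4$. For every $k\ge6$ we get $\zeta_k=1+3/k$ and $s=(3,0,0)^\top$, which certifies the exact capacity $3$. The scenario $\zeta_k$ never enters $\mathcal U$, yet the certificate becomes exact at a finite $k$.*

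This finite exactness is known. Mangasarian (2004) derives it within duality theory and bases an algorithm on it. Quadratic penalties have also been used to prove multiplier rules by passing to a limit (Beltrami 1969, McShane 1973). Our observation is that, on a polytope, finite exactness can be checked directly in a few lines, so that it can replace the duality theorem. This has the following consequences.

- We prove the full equivalence of LRC and AARC, covering both the optimal value and the optimal triples $(x,y,Y)$, assuming only that $\mathcal U$ is a non-empty polytope. No duality theorem, separation theorem or theorem of the alternative is invoked.
- From the same lemma we recover two companion results of Ardestani-Jaafari and Delage for such sets. The linearized adversarial problem has the value of AARC whenever the dual of the recourse problem is feasible. Their modified model is the AARC of a problem in which constraints may be violated at a price.

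Section 2 contains the entire proof of the main result, and Section 3 derives the companion results. Section 4 compares the argument with earlier ones, and Section 5 concludes.

## 2 The equivalence of LRC and AARC

One assumption is needed.

**Assumption 1** *The set $\mathcal U=\{\zeta \mid P\zeta\le q\}$, with $P\in\mathbb R^{n_{\mathcal U}\times n_\zeta}$, is non-empty and bounded.*

The set may have empty interior, and its description may be redundant or degenerate. Ardestani-Jaafari and Delage also assume relatively complete recourse and boundedness of (1), neither of which is used in this section. Optimal values of maximization problems are understood as suprema, equal to $-\infty$ in case of infeasibility.

The linearized robust counterpart is

$$
\begin{aligned}
\text{(LRC)}\quad \underset{x\in\mathcal X,\;y,\;Y,\;s,\;S}{\text{maximize}}\quad & c^\top x+d^\top y-q^\top s && \text{(3a)}\\
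\text{subject to}\quad & P^\top S=(BY-\Psi(x))^\top && \text{(3b)}\\
& Ax+By+S^\top q\le0 && \text{(3c)}\\
& P^\top s=-Y^\top d && \text{(3d)}\\
& s\ge0,\ S\ge0, && \text{(3e)}
\end{aligned}
$$

with $s\in\mathbb R^{n_{\mathcal U}}$ and $S\in\mathbb R^{n_{\mathcal U}\times m}$. The construction of Example 1 will supply $s$ and the columns of $S$.

**Lemma 1** *Under Assumption 1, for every $a\in\mathbb R^{n_\zeta}$ there is an $s\ge0$ with $P^\top s=a$ and $q^\top s=\max_{\zeta\in\mathcal U}a^\top\zeta$.*

**Proof.** The function $V(\zeta):=\frac12\|(P\zeta-q)^+\|^2$ vanishes exactly on $\mathcal U$ and has gradient $P^\top(P\zeta-q)^+$. Let $\mathcal D$ be a closed ball containing $\mathcal U$ in its interior. For $k=1,2,\dots$, let $\zeta_k$ minimize $V(\zeta)-a^\top\zeta/k$ over $\mathcal D$, and let $\zeta^*$ be a cluster point of this sequence. Comparison with any fixed $\zeta\in\mathcal U$ gives $V(\zeta_k)\le a^\top(\zeta_k-\zeta)/k\to0$, so $\zeta^*\in\mathcal U$.

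Fix one $k$ for which $\zeta_k$ is close enough to $\zeta^*$ to lie in the interior of $\mathcal D$ and to satisfy each of the finitely many inequalities of $P\zeta\le q$ that are strict at $\zeta^*$. Set

$$
s:=k(P\zeta_k-q)^+\ge0 .
$$

The gradient of the minimized function vanishes at $\zeta_k$, which says that $P^\top s=a$. By the choice of $k$, we have $s_j=0$ whenever $(P\zeta^*)_j<q_j$. Hence $q^\top s=s^\top P\zeta^*=a^\top\zeta^*$. This is the maximum, since $a^\top\zeta=s^\top P\zeta\le q^\top s$ on $\mathcal U$. □

What remains is the usual row-by-row comparison of the two models.

**Proposition 1** *Under Assumption 1, a triple $(x,y,Y)$ is feasible in AARC (2) if and only if some $(s,S)$ completes it to a feasible solution of LRC (3). In that case, its objective value in (2) is the maximum of (3a) over all completions, and this maximum is attained. Consequently, (2) and (3) have the same optimal value and the same set of optimal triples $(x,y,Y)$.*

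**Proof.** If $(s,S)$ is a completion, then for all $\zeta\in\mathcal U$,

$$
\begin{gathered}
Ax+B(y+Y\zeta)-\Psi(x)\zeta=Ax+By+S^\top P\zeta\le Ax+By+S^\top q\le0,\\
d^\top Y\zeta=-s^\top P\zeta\ge-q^\top s .
\end{gathered}
$$

So the triple is feasible in (2), with objective value at least (3a).

Conversely, let the triple be feasible in (2). Apply Lemma 1 to each column of $(BY-\Psi(x))^\top$ to obtain the corresponding column of $S$, and to $-Y^\top d$ to obtain $s$. Then (3b), (3d) and (3e) hold, and

$$
\begin{gathered}
(Ax+By+S^\top q)_i=\max_{\zeta\in\mathcal U}\big(Ax+B(y+Y\zeta)-\Psi(x)\zeta\big)_i\le0,\qquad i=1,\dots,m,\\
-q^\top s=\min_{\zeta\in\mathcal U}d^\top Y\zeta .
\end{gathered}
$$

Thus (3c) holds and the two objective values agree. □

**Remark 1** *Lemma 1 is itself a special case of the equivalence. Given $a$, let $\beta:=\max_{\zeta\in\mathcal U}a^\top\zeta$, and take $m=n_x=n_y=1$, $\mathcal X=\{1\}$, $B=c=d=0$, $A=-\beta$ and $\Psi(x)=-a^\top$. This instance has relatively complete recourse, and both (1) and (2) have value $0$. The equivalence then asserts that (3) is feasible. That is, some $S\ge0$ satisfies $P^\top S=a$ and $q^\top S\le\beta$, and hence $q^\top S=\beta$. Every proof of the equivalence therefore establishes Lemma 1, whether directly or by citation.*

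## 3 Consequences for the linearized models

We now check that the two results surrounding the equivalence need no additional tools.

### 3.1 The relaxation of the adversarial problem

For fixed $x$, the relaxation from which LRC originates is

$$
\begin{aligned}
g_{\rm R}(x):=\inf_{\zeta,\lambda,\Delta}\quad & c^\top x+\operatorname{tr}(\Psi(x)\Delta)-(Ax)^\top\lambda && \text{(4a)}\\
\text{subject to}\quad & B^\top\lambda=d,\quad \lambda\ge0,\quad P\zeta\le q && \text{(4b)}\\
& \Delta B=\zeta d^\top,\quad P\Delta\le q\lambda^\top, && \text{(4c)}
\end{aligned}
$$

where $\Delta\in\mathbb R^{n_\zeta\times m}$ stands for the product $\zeta\lambda^\top$. Its feasible set can be unbounded, so we first extend Lemma 1 by the standard device of homogenization. The outcome is the affine form of Farkas' lemma.

**Corollary 1** *If $\mathcal Q=\{v\mid Gv\le h\}$ is non-empty and $a^\top v\le\beta$ on $\mathcal Q$, then some $s\ge0$ satisfies $G^\top s=a$ and $h^\top s\le\beta$.*

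**Proof.** Fix $\bar v\in\mathcal Q$. If $Gv\le th$ and $t\ge0$, then $(v+\varepsilon\bar v)/(t+\varepsilon)\in\mathcal Q$ for all $\varepsilon>0$. So $a^\top(v+\varepsilon\bar v)\le\beta(t+\varepsilon)$, and letting $\varepsilon\to0$ gives $a^\top v-\beta t\le0$. This linear form therefore has maximum $0$, attained at the origin, on the polytope

$$
Gv-th\le0,\qquad -t\le0,\qquad t\le1,\qquad \pm v_j\le1\ \ \forall j .
$$

Apply Lemma 1 to this polytope. The multipliers of the inequalities with right-hand side $1$ sum to $0$, so they vanish. The remaining ones, $s\ge0$ and $\sigma\ge0$, satisfy $G^\top s=a$ and $h^\top s+\sigma=\beta$. □

**Proposition 2** *Let Assumption 1 hold, and suppose that $B^\top\lambda=d$ for some $\lambda\ge0$. Then, for every $x\in\mathcal X$, the value $g_{\rm R}(x)$ equals the common optimal value of (2) and (3) with $x$ fixed. This value may be $-\infty$.*

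**Proof.** Problem (4) is feasible: take this $\lambda$, any $\zeta\in\mathcal U$, and $\Delta=\zeta\lambda^\top$. Write each equality as two inequalities. By Corollary 1, a real number $\gamma$ satisfies $\gamma\le g_{\rm R}(x)$ if and only if the objective (4a) is identically equal to

$$
\begin{aligned}
\gamma+\sigma&+\mu^\top\lambda+s^\top(q-P\zeta)+\operatorname{tr}\big(S^\top(q\lambda^\top-P\Delta)\big)\\
&+y^\top(B^\top\lambda-d)+\operatorname{tr}\big(Y(\Delta B-\zeta d^\top)\big)
\end{aligned}
$$

for some $y,Y$ and some non-negative $\sigma,\mu,s,S$. Matching the coefficients of $\Delta$, $\lambda$ and $\zeta$ gives, respectively, (3b), (3c) with slack $\mu$, and (3d). Matching the constants gives $\gamma+\sigma=c^\top x+d^\top y-q^\top s$.

Hence $\gamma\le g_{\rm R}(x)$ exactly when (3), with $x$ fixed, has a feasible solution of value at least $\gamma$. Proposition 1 with $\mathcal X=\{x\}$ finishes the proof. □

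The hypothesis on $\lambda$ holds as soon as one recourse problem $\max\{d^\top y\mid By\le\Psi(x)\zeta-Ax\}$ is feasible and bounded, again by Corollary 1. It is therefore implied by the assumptions of Ardestani-Jaafari and Delage.

### 3.2 The modified model

Given a bound $u\in\mathbb R^m$ on optimal dual recourse variables, Ardestani-Jaafari and Delage tighten LRC to

$$
\begin{aligned}
\text{(MLRC)}\quad \underset{x\in\mathcal X,\,y,\,Y,\,s,\,S,\,w,\,W}{\text{maximize}}\quad & c^\top x+d^\top y-q^\top s-u^\top(w+W^\top q) && \text{(5a)}\\
\text{subject to}\quad & P^\top(S-W)=(BY-\Psi(x))^\top && \text{(5b)}\\
& Ax+By+(S-W)^\top q-w\le0 && \text{(5c)}\\
& P^\top(s+Wu)=-Y^\top d && \text{(5d)}\\
& s,S,w,W\ge0, && \text{(5e)}
\end{aligned}
$$

with $w\in\mathbb R^m$ and $W\in\mathbb R^{n_{\mathcal U}\times m}$. Their Proposition 5 interprets this model through a separate duality argument. It can instead be read off from Proposition 1.

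**Proposition 3** *Under Assumption 1, for any $u\in\mathbb R^m$, problem (5) has the same optimal value and the same optimal triples $(x,y,Y)$ as*

$$
\begin{aligned}
\underset{x\in\mathcal X,\,y,\,Y,\,z,\,Z}{\text{maximize}}\quad & \min_{\zeta\in\mathcal U}\;c^\top x+d^\top(y+Y\zeta)-u^\top(z+Z\zeta) && \text{(6a)}\\
\text{subject to}\quad & Ax+B(y+Y\zeta)-(z+Z\zeta)\le\Psi(x)\zeta,\quad\forall\,\zeta\in\mathcal U && \text{(6b)}\\
& -(z+Z\zeta)\le0,\quad\forall\,\zeta\in\mathcal U. && \text{(6c)}
\end{aligned}
$$

**Proof.** Problem (6) is an instance of (2), so Proposition 1 applies to it. Let $S$ and $W$ be the blocks of multipliers for (6b) and (6c). The associated LRC maximizes $c^\top x+d^\top y-u^\top z-q^\top s$ subject to $s,S,W\ge0$ and

$$
\begin{gathered}
P^\top S=(BY-Z-\Psi(x))^\top,\qquad Ax+By-z+S^\top q\le0,\qquad P^\top s=Z^\top u-Y^\top d,\\
P^\top W=-Z^\top,\qquad W^\top q\le z .
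\end{gathered}
$$

The second line says that $Z=-W^\top P$ and that $z=w+W^\top q$ for some $w\ge0$. Substituting these into the objective and the first line gives (5). □

## 4 Comparison with earlier proofs

If LP duality is taken for granted, the row-by-row comparison is already short, and we claim no novelty for it. By Remark 1, however, that comparison only reduces the equivalence to one of its own special cases. Table 1 lists what the earlier elementary routes require in order to finish the proof.

**Table 1: Steps needed to obtain the multipliers of Lemma 1.**

| Route | Steps |
|---|---|
| Projection (Kager 2022) | Closedness of finitely generated cones, through representations of minimal support; a nearest-point argument; passage from the homogeneous to the affine statement |
| Induction (Komornik 1998, Bartl 2012) | Induction on the number of inequalities, with a case distinction and a transformed system; passage to the affine statement |
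| Algorithms (Dax 1997, Avis and Kaluzny 2004) | An active-set or pivoting method; a proof of finite termination; passage to the affine statement |
| Vertices (Forsgren and Wright 2014) | Existence of an optimal vertex; the non-degenerate case; a perturbation to resolve degeneracy |
| Limiting penalties (McShane 1973, Bertsekas and Ozdaglar 2002) | Convergence of penalized minimizers; a limit of normalized multipliers; an argument that the multiplier of the objective is non-zero |
| Section 2 | A cluster point of penalized minimizers; one gradient equation |

The penalty proofs are the closest to ours, and the first paragraph of the proof of Lemma 1 follows their pattern. Korman et al. (2013) also reach LP duality by quadratic penalization, through a duality theorem for the penalized problem.

The saving here is that the multipliers are never sent to a limit. Two facts make this possible. The constraints have constant gradients, so $P^\top s=a$ already holds exactly at $\zeta_k$. Complementarity with $\zeta^*$ depends only on which entries of $s$ vanish, and the required entries vanish once $\zeta_k$ is near $\zeta^*$. There is thus no need to bound or normalize the multipliers, or to show that a cone is closed. Degeneracy needs no separate treatment, and the main result requires no homogenization.

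We are not aware of an earlier proof that stops at a finite parameter in this way, although the literature on Farkas' lemma is too large for us to rule one out. The statements of Lemma 1 and Corollary 1 are classical.

## 5 Conclusions

For non-empty bounded polyhedral uncertainty sets, the equivalence of LRC and AARC follows from one compactness argument and one gradient equation. The proof also interprets the auxiliary variables of LRC. Each column of $S$ can be taken to be the scaled violations of $P\zeta\le q$ by an adversary who attacks the corresponding constraint and pays a large but finite quadratic price for leaving $\mathcal U$.

The argument gives no bound on that price. Unlike the inductive proofs, it uses the completeness of the real numbers. It also relies on $\mathcal U$ being defined by finitely many linear inequalities. For general convex uncertainty sets, the relation between linearization and affine rules is treated by Zhen et al. (2022) and Leclère (2026).
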